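# Generalized Multiple-Instance Learning from Distributions: A Trichotomy in the Number of Draws per Bag

Claude

*Autonomous unpublished manuscript*

## Abstract

Doran and Ray (2016) model bags as distributions and show that, under the standard multiple-instance (MI) assumption, one instance from each training bag suffices for learning. We determine how far this result extends to other relationships between instance and bag labels. We consider every rule that labels a bag from the proportions of finitely many instance types, has a gap between the two labels, and is defined on some open set of proportions. Each such rule has two thresholds $h\le w$, possibly infinite. Fix the number $m$ of draws per training bag and a sufficiently small error $\epsilon$, and take the worst concept class of VC dimension $d$. If $m<h$, no number of bags suffices. If $h\le m<w$, the number of bags required is $2^{\Theta(d)}$. If $m\ge w$, it is $\tilde\Theta(d/\epsilon^2)$. The first two lower bounds hold even when every instance appears, with constant probability, under each bag label that its type permits. In particular, an "$r$ of $k$" rule needs exactly $r$ draws per bag, and no fixed number suffices for a rule that combines attraction with repulsion.

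**Keywords:** multiple-instance learning, learning theory, lower bounds, moment matching

## 1. Introduction

In MI learning, labels are attached to bags of instances. Under the standard assumption, a bag is positive when it contains a positive instance (Dietterich et al., 1997). Many applications need other rules. An image might have to show both sand and water, or show water without buildings. A sample might be abnormal when two types of instance are out of balance. Weidmann et al. (2003) and Scott et al. (2005) introduced generalized MI assumptions for such problems.

Doran and Ray (2016) treat a bag as a distribution whose label is fixed before any instance is drawn. Their Theorem 3 learns the bag concept to arbitrary accuracy from a *single* draw per training bag, using a number of bags linear in the VC dimension. They propose extending the model to generalized assumptions as future work.

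When finite bags are observed in full, the choice of rule has little effect on sample complexity (Sabato and Tishby, 2012). We show that it is decisive when bags are sampled. Our contributions are as follows:

1. For rules with a gap that label an open set of proportions, we determine for every fixed number of draws whether learning to small error is impossible, exponential in the VC dimension, or linear in it.
2. We give one construction that yields all three lower bounds. It uses bags that are positive under every concept to cancel the evidence carried by other positive bags. Its cost need not grow with the number of concepts.
3. We compute the thresholds for all presence-based rules. When such a rule is neither increasing nor decreasing, error $\epsilon$ requires $\Theta(\log(1/\epsilon)/\sqrt\pi)$ draws per bag, given unlimited bags. Here $\pi$ is the smallest proportion of a type that is present, and the number of types is fixed.

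## 2. Bag Rules

This section defines the model and the two thresholds.

### 2.1 The Generative Model

**Instance Types.** An instance concept $f:\mathcal X\to[K]$ assigns one of $K$ types to each instance. A concept class $\mathcal F$ has *dimension at most $d$* if, for each type $c$, the family $\{f^{-1}(c):f\in\mathcal F\}$ has VC dimension at most $d$. We make the usual measurability assumptions.

**Compositions.** A bag $B$ is a distribution on $\mathcal X$. Its *composition* $\theta_f(B)$ is the distribution of $f(x)$ for $x\sim B$. This is a point of the simplex $\Delta$ of distributions on $[K]$. All distances between distributions are in total variation.

**Definition 1 (Bag rule)** *A bag rule is a pair of disjoint, nonempty, compact sets $\Theta_0,\Theta_1\subset\Delta$ such that $\Theta_1$ has nonempty interior in $\Delta$.*

Compactness provides a gap between the labels. The interior condition holds, after exchanging the labels if necessary, whenever $\Theta_0\cup\Theta_1$ contains an open set. For the standard assumption, there are two types, and the positive type has proportion $0$ on $\Theta_0$ and at least $\pi<1$ on $\Theta_1$.

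**Examples.** A *process* consists of a target $f\in\mathcal F$ and a distribution over bags whose compositions lie in $\Theta_0\cup\Theta_1$. The label $F(B)$ is $y$ when $\theta_f(B)\in\Theta_y$. A training example consists of $F(B)$ and $m\ge1$ independent draws from a fresh bag $B$. For a finite measure $\mathcal A$ over bags or over compositions, we write
$$\mathcal A^{(m)}=\int B^{\otimes m}\,d\mathcal A(B).$$

**Definition 2 (Bag complexity)** *Let $n^*(m,d,\epsilon)$ be the least $n$ such that every class of dimension at most $d$ has a learner that, from $n$ examples, achieves expected bag error at most $\epsilon$ on every process. It is $\infty$ if there is no such $n$.*

Learners may be randomized and may output any bag classifier. Our lower bounds let that classifier see the entire test distribution. Our upper bounds use a sufficiently large finite sample from the test bag, as Doran and Ray do.

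**The $\gamma$ Assumption.** Doran and Ray require each negative instance to appear in negative bags with conditional probability at least $\gamma$. We use a symmetric generalization. A process is *$\gamma$-mixed* if, for both labels $y$,
$$\mathrm P[F(B)=y\mid x]\ge\gamma\quad\text{whenever } f(x)\in\operatorname{supp}\theta\text{ for some }\theta\in\Theta_y.$$
Here $x$ is a single draw from $B$. Our upper bounds do not need this assumption.

### 2.2 Two Thresholds

**Definition 3 (Witness threshold)** *A set of types is a witness if it is not contained in the support of any $\theta\in\Theta_0$. The threshold $w$ is the least $m\ge1$ such that the support of every $a\in\Theta_1$ contains a witness of size at most $m$.*

**Definition 4 (Hiding threshold)** *A composition $a$ is $m$-hidden if there are finitely supported distributions $\mu$ on $\Theta_0$ and $\nu$ on $\Delta$ with $\nu(\{a\})>0$ and $\mu^{(m)}=\nu^{(m)}$. The threshold $h$ is the least $m\ge1$ such that no $a\in\Theta_1$ is $m$-hidden.*

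Either threshold is $\infty$ if no such $m$ exists. Both defining properties persist as $m$ increases. If $a$ is $m$-hidden, then $a^{\otimes m}\le\mu^{(m)}/\nu(\{a\})$, so its support contains no witness of size at most $m$. Hence $h\le w$.

### 2.3 An Example

The *balance rule* has two types. A bag is negative if their proportions are equal, and positive if the first proportion differs from $1/2$ by at least $\pi\in(0,1/2)$. Both types occur in negative bags, so $w=\infty$.

A positive composition and its mirror image average to the balanced one, so every positive composition is $1$-hidden. Matching two moments with the balanced composition forces variance zero, so none is $2$-hidden. Thus $h=2$. By the next theorem, two draws per bag suffice for this rule, but every fixed number of draws requires exponentially many bags at small error.

## 3. Learning Bag Concepts from Few Draws

**Theorem 1** *Fix a bag rule and $m\ge1$. There are constants $c,C,\epsilon_0,\gamma>0$, depending only on the rule and $m$, such that the following hold for all $d\ge1$ and $0<\epsilon\le\epsilon_0$.*

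*(a) If $m<h$, then $n^*(m,d,\epsilon)=\infty$. A class of two concepts shows this.*

*(b) If $h\le m<w$, then $2^d<n^*(m,d,\epsilon)\le(1/\epsilon)^{Cd}$.*

*(c) If $m\ge w$, then $cd/\epsilon^2\le n^*(m,d,\epsilon)\le Cd\log(1/\epsilon)/\epsilon^2$.*

*The lower bounds in (a) and (b) hold even for $\gamma$-mixed processes.*

We prove the lower bounds in Section 3.2 and the upper bounds in Section 3.3.

### 3.1 Masking Positive Bags

Fix $v\in\Theta_1$ with full support and $\rho\in(0,1]$ such that every composition within distance $\rho$ of $v$ lies in $\Theta_1$. An *anchor* is a bag $V$ with $\theta_f(V)=v$ for all $f\in\mathcal F$. Bags close to an anchor are positive under every concept. We use them to erase information.

**Lemma 1 (Masking)** *There are $\beta\in(1,(11/\rho)^m]$ and $u\in(0,1)$, depending only on $m$ and $\rho$, with the following property. Let $\mathcal X$ be finite, let $V$ be an anchor, and let $\mathcal P$ be a distribution over bags. Let $L\ge1$ and $\lambda=1/(L\beta)$. Then there is a single distribution $\Lambda$ on $\mathcal X^m$ such that every bag distribution $\mathcal A$ with $\mathcal A^{(m)}\le L\mathcal P^{(m)}$ satisfies*
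$$\big(\lambda\mathcal A+(1-\lambda)\mathcal M\big)^{(m)}=\Lambda$$
*for some distribution $\mathcal M$ over bags that are positive under every $f\in\mathcal F$. The one-instance marginal of $\Lambda$ is $(1-u)V+u\mathcal P^{(1)}$.*

We call $\lambda\mathcal A+(1-\lambda)\mathcal M$ the *masked version* of $\mathcal A$.

**Proof** Put $\alpha=\rho/m$. For $x\in\mathcal X^m$ and $S\subseteq[m]$, define
$$B_S(x)=\frac{V+\alpha\sum_{s\in S}\delta_{x_s}}{1+\alpha|S|},\qquad c_S=\frac{(-1)^{m-|S|}(1+\alpha|S|)^m}{m!\,\alpha^m}.$$
Each $B_S(x)$ is within distance $\rho$ of $V$, so it is positive under every concept.

Expand $\sum_Sc_SB_S(x)^{\otimes m}$. A term that uses exactly the indices in $J$ occurs once for every $S\supseteq J$, and these occurrences cancel unless $J=[m]$. What remains is the average of $\delta_{x_1}\otimes\dots\otimes\delta_{x_m}$ over all orderings of the factors.

For a finite measure $E$ on $\mathcal X^m$, let $T_SE$ be its image under $x\mapsto B_S(x)$. If $E$ is invariant under permuting the coordinates, integrating the expansion gives
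$$\sum_Sc_S\,(T_SE)^{(m)}=E.\tag{1}$$

Write $A=\mathcal A^{(m)}$ and $P=\mathcal P^{(m)}$. Since $A\le LP$, the measure
$$\mathcal M'=\sum_{c_S>0}c_S\,T_S(LP-A)+\sum_{c_S<0}|c_S|\,T_SA$$
is nonnegative. Equation 1 with $E=A$ gives
$$(\mathcal A+\mathcal M')^{(m)}=L\sum_{c_S>0}c_S\,(T_SP)^{(m)}.$$
The right side does not depend on $\mathcal A$. Its mass is $L\beta$, where $\beta=\sum_{c_S>0}c_S$. Dividing by this mass defines $\Lambda$ and $\mathcal M$.

The $c_S$ sum to one and some are negative, so $\beta>1$. Also $\beta\le4^mm^m/(m!\rho^m)\le(11/\rho)^m$. The marginal has the stated form with
$$u=\frac1\beta\sum_{c_S>0}c_S\frac{\alpha|S|}{1+\alpha|S|},$$
which is positive because $c_{[m]}>0$. ■

The next lemma converts indistinguishability into error. Given bag distributions $\mathcal A_1,\dots,\mathcal A_N$ with $N\ge2$ and a classifier $G$, put
$$t_j=\mathrm P_{B\sim\mathcal A_j}[G(B)=1],\qquad\ell_i(G)=1-t_i+\frac1{N-1}\sum_{j\ne i}t_j.$$

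**Lemma 2** *Suppose that the example distributions of $N$ processes are each within distance $\zeta$ of a common distribution. If $G$ is learned from $n$ examples of process $i$, with $i$ uniform in $[N]$, then $\mathrm E[\ell_i(G)]\ge1-2n\zeta$.*

**Proof** For every $G$, the numbers $\ell_i(G)$ lie in $[0,2]$ and average to one. The expectation is therefore one when examples come from the common distribution. Changing to process $i$ moves the sample distribution by at most $n\zeta$. ■

### 3.2 Lower Bounds

In every process below, the two labels are equally likely.

Parts (a) and (b) use $\mathcal X=[K]^N$ and the concepts $f_i(x)=x_i$. This class has dimension at most $\log_2N$. The *product bag* $\theta_1\otimes\dots\otimes\theta_N$ has composition $\theta_i$ under $f_i$. The *diagonal bag* $D(\theta)=\sum_c\theta(c)\delta_{(c,\dots,c)}$ has composition $\theta$ under every concept, so $D(v)$ is an anchor.

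Call a finitely supported distribution $\sigma$ on $\Theta_0$ *full* if every support occurring in $\Theta_0$ is the support of an atom of $\sigma$. Full distributions exist because there are finitely many supports. Given such a $\sigma$ and some $a\in\Theta_1$, define three distributions over bags:

- $\mathcal P$ draws a product bag whose factors are independent with law $\sigma$.
- $\mathcal A_j$ does the same, except that factor $j$ equals $a$.
- $\mathcal D$ draws $D(\theta)$ with $\theta\sim\sigma$.

The $m$ draws from a bag form an $m\times N$ array. Under $\mathcal P$, its columns are independent with law $\sigma^{(m)}$. Under $\mathcal A_j$, column $j$ has law $a^{\otimes m}$ instead. Consequently,
$$a^{\otimes m}\le L\sigma^{(m)}\quad\Longrightarrow\quad\mathcal A_j^{(m)}\le L\mathcal P^{(m)}\text{ for every }j.\tag{2}$$
The constant $L$ does not depend on $N$. This is the source of the exponential bound.

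**Proof of the lower bound in (b)** Since $m<w$, some $a\in\Theta_1$ has no witness of size at most $m$ in its support. Take any full $\sigma$. Every sequence of types possible under $a^{\otimes m}$ is possible under $\sigma^{(m)}$, so Equation 2 applies with a finite $L$.

Let $N=2^d$. Process $i$ has target $f_i$. Its positive bags follow the masked version of $\mathcal A_i$, and its negative bags follow
$$\frac13\mathcal P+\frac13\mathcal D+\frac1{3(N-1)}\sum_{j\ne i}\mathcal A_j.$$
Each of these negative bags has an atom of $\sigma$ as its composition under $f_i$, so the process obeys the rule.

By Lemma 1, positive examples have the same distribution for every $i$. Replacing the average over $j\ne i$ with the average over all $j$ makes negative examples independent of $i$ too. This changes the example distribution by at most $\zeta=1/(6N)$.

The error of $G$ on process $i$ is at least
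$$\frac\lambda2(1-t_i)+\frac1{6(N-1)}\sum_{j\ne i}t_j\ \ge\ \frac\lambda6\,\ell_i(G).$$
By Lemma 2, a learner with $n\le2^d$ examples has, on some process, expected error at least
$$\frac\lambda6\Big(1-\frac n{3N}\Big)\ge\frac1{9L\beta}.\tag{3}$$
This constant does not depend on $d$. ■

**Proof of (a)** Let $a\in\Theta_1$ be $m$-hidden, with distributions $\mu$ and $\nu$ as in Definition 4. Average both with the same full distribution. We obtain a full $\sigma$ and a new $\nu$ with $\sigma^{(m)}=\nu^{(m)}$ and $\nu(\{a\})>0$. Equation 2 applies with $L=1/\nu(\{a\})$.

Let $N=2$ and $\{i,j\}=\{1,2\}$. Process $i$ has target $f_i$, and its positive bags follow the masked version of $\mathcal A_i$. Half of its negative bags follow $\mathcal D$. The other half are product bags with independent factors $\theta_i\sim\sigma$ and $\theta_j\sim\nu$.

The two processes have identical example distributions. In process $i$, the distribution $\mathcal A_j$ contributes total weight at least $1/(4L)\ge\lambda/4$, with label zero. Thus the error is at least $(\lambda/4)\ell_i(G)$. Lemma 2 with $\zeta=0$ gives expected error at least $\lambda/4$ on one of the processes, for every $n$. ■

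**Proof that these processes are $\gamma$-mixed** Let $P_y$ be the distribution of one instance given label $y$, and let $\bar\sigma=\sigma^{(1)}$. In both constructions,
$$P_1=(1-u)D(v)+u\mathcal P^{(1)},\qquad\tfrac13\big(\mathcal P^{(1)}+D(\bar\sigma)\big)\le P_0\le L\mathcal P^{(1)}+D(\bar\sigma).$$
Since $v$ has full support, $P_0(x)\le C'P_1(x)$ for all $x$. If the type $f_i(x)$ occurs in $\Theta_0$, it has positive mass under $\bar\sigma$, and so $P_1(x)\le C'P_0(x)$ as well. The constant $C'$ depends only on $u,v,\bar\sigma$ and $L$. We may take $\gamma=1/(1+C')$. ■

**Proof of the lower bound in (c)** Fix $a\in\Theta_1$ and $\tau\in\Theta_0$. Let $\mathcal X$ be the disjoint union of $[K]$ and $[d]\times[N]\times[K]^2$. For $s\in[N]^d$, define
$$f_s(c)=c,\qquad f_s(b,j,c,c')=\begin{cases}c&\text{if }j=s_b,\\c'&\text{otherwise.}\end{cases}$$
Within block $b$, the set of instances of a given type differs from a fixed set by one of $N$ disjoint sets. Hence no two points in a block are shattered, and the dimension is at most $d$. The distribution $v$ on $[K]$ is an anchor.

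The bag $B_{b,j}=\delta_b\otimes\delta_j\otimes a\otimes\tau$ is positive under $f_s$ if $j=s_b$, and negative otherwise. Apply Lemma 1 with $\mathcal P$ uniform over all $B_{b,j}$ and with $L=N$. The positive bags of process $s$ follow the masked version of the uniform distribution on $\{B_{b,s_b}:b\in[d]\}$. A negative bag is uniform on $\{B_{b,j}:j\ne s_b\}$ with probability $\lambda$, and is otherwise the distribution $\tau$ on $[K]$.

Choose $s$ uniformly. Fix $b$ and condition on the other coordinates of $s$. Lemma 2 applies to the bags $B_{b,1},\dots,B_{b,N}$ with $\zeta=\lambda/(2dN)$. These bags contribute at least $\lambda\ell_{s_b}(G)/(2d)$ to the error.

If $n\le dN/(2\lambda)=dN^2\beta/2$, summing over $b$ gives expected error at least $\lambda/4=1/(4N\beta)$. For $\epsilon\le1/(16\beta)$, take $N=\lfloor1/(8\beta\epsilon)\rfloor$. The error is then at least $2\epsilon$, so $n^*>d/(512\beta\epsilon^2)$. ■

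### 3.3 Upper Bounds

Both learners retain the concepts that agree with the negative examples, and then combine several of them. With witnesses, $O(1/\epsilon)$ concepts are enough.

**Lemma 3** *If $m\ge w$ and $\epsilon\le1/2$, then $n^*(m,d,\epsilon)\le Cd\log(1/\epsilon)/\epsilon^2$.*

**Proof** See Appendix A. ■

Without witnesses, the learner combines an entire cover of the retained concepts. It checks each against the negative examples to exponential precision, so that their false positives remain rare in total.

**Lemma 4** *If $m\ge h$ and $\epsilon\le1/2$, then $n^*(m,d,\epsilon)\le(1/\epsilon)^{Cd}$.*

**Proof** See Appendix A. ■

In both lemmas, $C$ depends only on the rule and $m$. This completes the proof of Theorem 1.

### 3.4 Discussion

Theorem 1 fixes the number of draws. The construction also determines how quickly that number must grow when witnesses are unavailable.

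**Corollary 1** *Suppose $w=\infty$. There are $c,C>0$, depending only on the rule, such that for all $d\ge1$ and $0<\epsilon\le1/2$:*

1. *If $1\le m\le c\log(1/\epsilon)$, then $n^*(m,d,\epsilon)>2^d$.*
2. *If $m\ge C\log(1/\epsilon)$, then $n^*(m,d,\epsilon)\le Cd\log(1/\epsilon)/\epsilon$.*

**Proof** See Appendix A. ■

The lower bounds also apply to learning instance concepts, with different constants. Suppose $g$ has instance error $\eta$, and label a bag by whichever of $\Theta_0,\Theta_1$ is closer to $\theta_g(B)$. By Markov's inequality, the bag error is at most $2\eta/\operatorname{dist}(\Theta_0,\Theta_1)$.

The interior condition cannot simply be dropped. Suppose there are two types, and the first has proportion exactly $1/3$ in negative bags and $2/3$ in positive bags. Then $h=2$ and $w=\infty$. However, two draws give an unbiased estimate of the squared deviation from the required proportion. Minimizing this loss needs only polynomially many bags.

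### 3.5 Relation to Prior Results

Doran and Ray (2016) treat the standard rule, for which $h=w=1$. Lemma 3 shows that their bag concept remains learnable when $\gamma=0$. The lower bound in Theorem 1(c) concerns this unrestricted setting and does not exclude faster rates for fixed $\gamma>0$.

Sabato and Tishby (2012) allow arbitrary Boolean bag functions, but their labels are determined by the observed instances. Their sample complexity is linear in $d$, and part 2 of Corollary 1 uses their counting argument. Szabó et al. (2015) study regression on sampled distributions with a growing number of draws. The hardness results of Auer et al. (1998) concern computation, whereas ours are unconditional bounds on sample size. To our knowledge, neither the trichotomy nor its exponential case has appeared before.

Several ingredients come from earlier work. Matching the laws of grouped draws is a standard obstruction to identifying mixtures (Vandermeulen and Scott, 2019). Equation 1 is a polarization identity, and a form of the signed de Finetti representation (Kerns and Székely, 2006). Lemma 1 turns it into a nonnegative mixture of valid bags with a common observable law. The greedy union in Lemma 3 adapts the Rejectron algorithm of Goldwasser et al. (2020). The use of Chebyshev polynomials in Theorem 2 below follows their use in support estimation (Wu and Yang, 2019).

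## 4. Consequences for Generalized MI Assumptions

Table 1 lists the thresholds for several rules.

Table 1: Draws per training bag needed for arbitrarily small error.

| Rule | Finitely many bags ($h$) | Polynomially many bags ($w$) |
|---|---|---|
| Standard MI assumption | $1$ | $1$ |
| At least $r$ of $k$ types are present | $r$ | $r$ |
| Balance of two types | $2$ | $\infty$ |
| One type is present and another is absent | $\infty$ | $\infty$ |
| A proportion exceeds an interior threshold | $\infty$ | $\infty$ |

### 4.1 Threshold-Based Rules

Suppose a line through $a\in\Theta_1$ meets $\Theta_0$ in $m+1$ distinct points $\tau_0,\dots,\tau_m$. Along this line, $\theta^{\otimes m}$ is a polynomial of degree at most $m$. Lagrange interpolation gives $a^{\otimes m}=\sum_jb_j\tau_j^{\otimes m}$ with $\sum_jb_j=1$. Rearranging,
$$a^{\otimes m}+\sum_{b_j<0}|b_j|\tau_j^{\otimes m}=\sum_{b_j>0}b_j\tau_j^{\otimes m}.\tag{4}$$
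After normalization, this shows that $a$ is $m$-hidden, with $\nu(\{a\})\ge1/\sum_j|b_j|$.

In particular, $h=\infty$ whenever $\Theta_0$ also has nonempty interior. This covers threshold-based and count-based rules, stated in proportions, when both labels occur on open sets.

### 4.2 Presence-Based Rules

Take a background type $0$, further types $1,\dots,k$, and $0<\pi<1/k$. For $S\subseteq[k]$, let $\Theta_S$ consist of the compositions in which each type in $S$ has proportion at least $\pi$ and each type in $[k]\setminus S$ is absent. A nonconstant function $\varphi:2^{[k]}\to\{0,1\}$ defines the rule that gives $\Theta_S$ the label $\varphi(S)$. Exchanging labels if necessary, we assume $\varphi([k])=1$.

**Corollary 2** *If $\varphi$ is monotone, then $h=w=r$, where $r$ is the largest size of a minimal set $S$ with $\varphi(S)=1$. Otherwise, $h=w=\infty$.*

**Proof** If $\varphi$ is monotone, every set $S$ with $\varphi(S)=1$ is a witness, so $w\le r$. Let $W$ be a minimal such set of size $r$, and let $m<r$. For $S\subseteq W$, put
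$$\theta_S=\delta_0+\pi\sum_{c\in S}(\delta_c-\delta_0).$$
The entries of $\theta_S^{\otimes m}$ have degree less than $r$ in the indicator vector of $S$. Hence $\sum_{S\subseteq W}(-1)^{|W\setminus S|}\theta_S^{\otimes m}=0$. The terms with negative sign all come from $\Theta_0$, and those with positive sign include $\theta_W\in\Theta_1$. So $\theta_W$ is $m$-hidden, and $h\ge r$.

If $\varphi$ is not monotone, choose $S\subset T$ with $\varphi(S)=1$ and $\varphi(T)=0$. Let $a\in\Theta_S$, and let $b$ be uniform on $T$. Then $(1-t)a+tb\in\Theta_T$ for all $t\in[k\pi,1]$. By Equation 4, $a$ is $m$-hidden for every $m$. ■

In the second case, we can also estimate the error that remains with unlimited bags.

**Theorem 2** *Let $\varphi([k])=1$, let $\varphi$ be non-monotone, and let $k\pi\le1/4$. For every $d,m\ge1$,*
$$n^*(m,d,\epsilon)=\infty\quad\text{if }\epsilon<\tfrac1{16}e^{-3m\sqrt{k\pi}},$$
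$$n^*(m,d,\epsilon)<\infty\quad\text{if }\epsilon>16k\,e^{-4\lfloor m/(2k)\rfloor\sqrt\pi}.$$
*Thus, for $\epsilon\le1/32$, the least sufficient number of draws is $\Theta(\log(1/\epsilon)/\sqrt\pi)$, with constants depending only on $k$.*

**Proof** See Appendix A. ■

## 5. Conclusion

Among rules with a gap that label an open set of compositions, a fixed number of draws gives polynomial sample complexity exactly when every positive bag can display a combination of types that no negative bag can display. The standard MI assumption is the simplest such rule. Without these witnesses, learning to small error requires exponentially many bags or is impossible, even under the $\gamma$ assumption.

We leave open the exact dependence on $\epsilon$ in the exponential case, the logarithmic factor in the polynomial case, and the classification of rules with empty interior.

## Appendix A. Detailed Proofs

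By Sauer's lemma, a class of dimension at most $d$ labels $n\ge d$ tuples of $m$ instances in at most
$$(enm/d)^{Kd}\tag{5}$$
ways. We also use the following published results.

**(F1)** For a family of events with growth function $\Pi$, with probability at least $1-\delta$ over $n$ samples, every member satisfies $\mathrm P(A)\le2\widehat{\mathrm P}(A)+4\ln(4\Pi(2n)/\delta)/n$ (Anthony and Shawe-Taylor, 1993).

**(F2)** For a family of VC dimension $D$, a sample of size $O((D+\log(1/\delta))/\eta^2)$ estimates all probabilities within $\eta$, with probability at least $1-\delta$ (Anthony and Bartlett, 1999).

**(F3)** Under any distribution, such a family has an $\eta$-cover of size $(2/\eta)^{O(D)}$ (Haussler, 1995).

**(F4)** Let $p$ and $q$ be continuous semialgebraic functions on a compact semialgebraic set. If $q=0$ implies $p=0$, then $|p|\le M|q|^{1/b}$ for some $M>0$ and integer $b\ge1$. This is the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7).

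**Proof of Lemma 3** For $g\in\mathcal F$, let $W_g\subseteq\mathcal X^m$ be the set of tuples whose types under $g$ form a witness. A negative bag has $B^{\otimes m}(W_f)=0$. The probability of drawing a witness is continuous in the composition and positive on the compact set $\Theta_1$. So every positive bag has $B^{\otimes m}(W_f)\ge\pi_0$, for some constant $\pi_0>0$.

Let $\eta=\epsilon\pi_0/40$. Retain the concepts $g$ for which $W_g$ contains no negative training tuple. Almost surely, $f$ is retained. Start with $U=\emptyset$. While some retained $g$ has $\widehat{\mathrm P}(W_g\setminus U)>\eta$, add $W_g$ to $U$. There are at most $1/\eta$ additions.

Apply (F1) to the events $\{x\in U,\,F=0\}$ and $\{x\in W_f\setminus U\}$, with $U$ ranging over all unions of at most $1/\eta$ sets $W_g$. By Equation 5,
$$\ln\Pi(2n)=O\big(d\eta^{-1}\log(2enm/d)\big).$$
Thus $n=O(d\eta^{-2}\log(1/\eta))$ examples ensure, with probability at least $1-\eta$, that
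$$\mathrm P[x\in U,\,F=0]\le\eta,\qquad\mathrm P[x\in W_f\setminus U]\le3\eta.$$

By Markov's inequality, outside a set of bags of probability $16\eta/\pi_0$, negative bags have $B^{\otimes m}(U)\le\pi_0/4$ and positive bags have $B^{\otimes m}(U)\ge3\pi_0/4$. A test sample of $O(\log(1/\epsilon))$ tuples distinguishes these cases with error at most $\epsilon/2$. The expected error is at most $\eta+16\eta/\pi_0+\epsilon/2\le\epsilon$. ■

**Proof of Lemma 4** We first derive a quantitative form of the condition $m\ge h$. Define
$$\mathcal C=\operatorname{conv}\{\theta^{\otimes m}:\theta\in\Delta\},\qquad\mathcal C_0=\operatorname{conv}\{\theta^{\otimes m}:\theta\in\Theta_0\}.$$
Choose $Q$ in the relative interior of $\mathcal C_0$. Let $\Phi$ be the face of $\mathcal C$ whose relative interior contains $Q$. Then $\mathcal C_0\subseteq\Phi$ and $\Phi=\mathcal C\cap\operatorname{aff}\Phi$ (Rockafellar, 1970, Section 18).

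By Carathéodory's theorem, $\mathcal C$ is a polynomial image of a product of simplices. Hence $\mathcal C$, $\Phi$ and
$$Z=\{\theta\in\Delta:\theta^{\otimes m}\in\Phi\}$$
are compact and semialgebraic, even if $\Theta_0$ is not semialgebraic.

If $\theta\in Z$, then $Q=t\theta^{\otimes m}+(1-t)Q'$ for some $t\in(0,1]$ and $Q'\in\Phi$, so $\theta$ is $m$-hidden. Since $m\ge h$, it follows that $r=\operatorname{dist}(Z,\Theta_1)>0$.

We claim that there are constants $M,b$ such that every distribution $\nu$ on $\Delta$ satisfies
$$\int\operatorname{dist}(\theta,Z)\,d\nu\le M\operatorname{dist}(\nu^{(m)},\Phi)^{1/b}.\tag{6}$$
By Carathéodory's theorem, we may replace $\nu$ with a distribution on $K^m+2$ atoms while preserving both $\nu^{(m)}$ and the integral. The integral and $\operatorname{dist}(\nu^{(m)},\Phi)$ are continuous semialgebraic functions of the atoms and weights. If $\nu^{(m)}\in\Phi$, every atom of positive weight lies in $Z$, because $\Phi$ is a face. Equation 6 now follows from (F4).

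*Parameters.* Put $\delta=\epsilon r/64$. Apply (F3) to each type at scale $\delta/(2K)$. This shows that, under any distribution, a set of concepts with pairwise disagreement above $\delta$ has size at most some $N_\delta=(1/\epsilon)^{O(d)}$. Choose $\eta\le\delta$, with $1/\eta=(1/\epsilon)^{O(d)}$, such that
$$N_\delta\cdot\frac{4M}r(2\eta)^{1/b}\le\frac\epsilon4.$$
Let $n_0=\lceil C_1(d+\log(1/\epsilon))/\eta^2\rceil$ for a sufficiently large constant $C_1$, and draw $\lceil16n_0/\epsilon\rceil$ examples. This is $(1/\epsilon)^{O(d)}$ examples.

*The learner.* If fewer than $n_0$ examples are negative, predict one on every bag. This case contributes at most $\epsilon/4$ to the expected error. Indeed, either $\mathrm P[F=0]\le\epsilon/4$, or the case has probability at most $\epsilon/4$ by a Chernoff bound.

Otherwise, let $\widehat Q_g$ be the empirical distribution of $(g(x_1),\dots,g(x_m))$ on the first $n_0$ negative examples. Retain $g$ if $\operatorname{dist}(\widehat Q_g,\Phi)\le\eta$. Choose a maximal set $\mathcal U$ of retained concepts whose pairwise empirical disagreements exceed $\delta$, measured on the first instance of every example. Then $|\mathcal U|\le N_\delta$.

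On a test bag, estimate $\theta_g(B)$ within $r/8$ for every $g\in\mathcal U$. With $O(\log(N_\delta/\epsilon))$ draws, this fails with probability at most $\epsilon/4$. Predict one if some estimate is farther than $r/2$ from $Z$, and zero otherwise.

*The error.* For fixed $K$ and $m$, Equation 5 shows that the families of events being estimated have VC dimension $O(d)$. By (F2), except with probability $\epsilon/8$, every $\widehat Q_g$ is within $\eta$ of its true value $Q_g$, and all disagreements with $f$ are estimated within $\delta$. Assume this holds.

Each $g\in\mathcal U$ has $\operatorname{dist}(Q_g,\Phi)\le2\eta$. Apply Equation 6 to the law of $\theta_g(B)$ given $F=0$. By Markov's inequality and a union bound, all but an $\epsilon/4$ fraction of negative bags have $\operatorname{dist}(\theta_g(B),Z)\le r/4$ for every $g\in\mathcal U$.

The target is retained because $Q_f\in\mathcal C_0$. By maximality, some $g\in\mathcal U$ has true disagreement at most $2\delta$ with $f$. Outside a set of bags of probability $8\delta/r=\epsilon/8$, the compositions $\theta_g(B)$ and $\theta_f(B)$ are within $r/4$. On the remaining positive bags, $\operatorname{dist}(\theta_g(B),Z)\ge3r/4$.

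The five contributions to the error sum to $\epsilon$. ■

**Proof of Corollary 1** If $w=\infty$, the support of some $a\in\Theta_1$ lies within the support of a composition in $\Theta_0$. Fix a full $\sigma$ and an atom $\tau$ with that larger support. For every $m$, Equation 2 applies with
$$L=\frac1{\sigma(\{\tau\})}\Big(\max_{c\in\operatorname{supp}\tau}\frac{a(c)}{\tau(c)}\Big)^m.$$
The derivation of Equation 3 did not use $m\ge h$. Since $\beta\le(11/\rho)^m$, it gives error at least $e^{-C'm}$ whenever $n\le2^d$, with $C'$ depending only on the rule. This proves part 1.

For part 2, use $\lceil C''\log(1/\epsilon)\rceil$ draws from each bag and discard the rest. Each concept labels a tuple by whichever of $\Theta_0,\Theta_1$ is closer to its empirical composition. For large $C''$, Hoeffding's inequality shows that the target errs with probability at most $\epsilon/4$. Choose a concept of least empirical error. By Equation 5 and (F1) with $\delta=\epsilon/4$, its expected error is at most $\epsilon$ after $O(d\log(1/\epsilon)/\epsilon)$ examples. ■

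**Proof of Theorem 2** Let $C_{j,s}$ be the Chebyshev polynomial of degree $j$, rescaled to the interval $[s,1]$. It is bounded by one in absolute value there, and alternates between $\pm1$ at $j+1$ points. Its absolute value on $[0,1]$ is largest at zero, where it equals $\cosh(2j\operatorname{artanh}\sqrt s)$.

*Lower bound.* Take $a$ and $b$ from the proof of Corollary 2. Apply Equation 4 along the line $(1-t)a+tb$, at the alternation points of $C_{m,k\pi}$. The interpolation coefficients at $t=0$ alternate in sign, so their absolute values sum to
$$|C_{m,k\pi}(0)|\le e^{3m\sqrt{k\pi}}.$$
Put $\xi=e^{-3m\sqrt{k\pi}}$. We obtain $\mu_0$ on $\Theta_0$ and $\nu_0$ with $\mu_0^{(m)}=\nu_0^{(m)}$ and $\nu_0(\{a\})\ge\xi$.

Repeat the argument along the line from $b$ to the uniform distribution on $[k]$, which lies in $\Theta_{[k]}$ for $t\in[k\pi,1]$. This gives $\mu_1$ on $\Theta_1$ and $\nu_1$ with $\mu_1^{(m)}=\nu_1^{(m)}$ and $\nu_1(\{b\})\ge\xi$. Now average each of $\mu_0,\nu_0$ with the point mass at $b$, and each of $\mu_1,\nu_1$ with the point mass at $a$.

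Use product bags with two factors and equally likely labels. Given label $y$, process $i\in\{1,2\}$ draws factor $i$ from $\mu_y$ and, independently, the other factor from $\nu_y$. Its target is $f_i(x)=x_i$. The two example distributions coincide. The bag $a\otimes b$ has probability at least $\xi/8$ in both processes, but is positive in the first and negative in the second. Every learner therefore has expected error at least $\xi/16$ on one of them.

*Upper bound.* Put $j=\lfloor m/(2k)\rfloor$ and
$$q(t)=1-\big(C_{j,\pi}(t)/C_{j,\pi}(0)\big)^2.$$
Then $q$ maps $[0,1]$ into $[0,1]$, vanishes at zero, and is at least $1-4e^{-4j\sqrt\pi}$ on $[\pi,1]$.

Let $p(\theta)$ be the expectation of $\varphi$ on a random set that includes each $c\in[k]$ independently with probability $q(\theta(c))$. This polynomial has degree at most $m$ and takes values in $[0,1]$. By a union bound, it is within $4ke^{-4j\sqrt\pi}$ of $y$ on $\Theta_y$.

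Homogenizing $p$ gives a function $\psi$ on sequences of $m$ types with $p(\theta)=\mathrm E_{\theta^{\otimes m}}[\psi]$. Hence
$$\mathrm E\big|F-p(\theta_g(B))\big|=\mathrm E\big[F+(1-2F)\,\psi(g(x_1),\dots,g(x_m))\big].$$
By (F2), the right side can be estimated uniformly over $g$. With enough bags, its empirical minimizer has expected loss at most $4ke^{-4j\sqrt\pi}+o(1)$.

On a test bag, estimate $p(\theta_g(B))$ within $1/4$ and threshold at $1/2$. When the estimate is accurate, a mistake implies $|F-p(\theta_g(B))|\ge1/4$. Markov's inequality bounds the expected error by $16ke^{-4j\sqrt\pi}+o(1)$. The last term tends to zero as the training and test samples grow, uniformly over processes and over classes of dimension at most $d$. ■
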